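# MINIMUM DISPARITY ESTIMATION: MINIMAX VARIANCE AND THE COST OF A BOUNDED RESIDUAL ADJUSTMENT FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Basu (2004) studied efficiency and breakdown for a class of disparities with bounded residual adjustment function (RAF), and asked whether some disparity is optimal. We answer this for a normal mean with known variance, under symmetric contamination of a given proportion $\epsilon<1/2$. An explicit disparity yields a kernel-based estimator that is fully efficient at the model, attains Huber's minimax variance uniformly over the neighbourhood, and has breakdown point $1/2$ at every density. Among RAFs with a bounded continuous derivative the solution is unique, up to scaling and to its values at residuals below $-\epsilon$. It lies outside the class of Park and Basu. Within that class, if the normalized height of the RAF is at most $M$, the smallest worst-case value of the asymptotic variance formula exceeds Huber's bound by $(c+o(1))\exp(-k\sqrt{2\log M})$, with explicit constants.

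*Key Words and Phrases:* Minimum disparity, minimax variance, gross-error neighbourhood, breakdown point, residual adjustment function.

## 1. Introduction

Consider the model $f_\theta(x)=\phi(x-\theta)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Fix $0<\epsilon<1/2$ and put $p=1-\epsilon$. The errors may follow any distribution in
$$\mathcal P=\{p\Phi+\epsilon H:\ H\text{ symmetric about }0\}.$$
Let $\mathcal D$ be the set of even densities $g\ge p\phi$, which correspond to the absolutely continuous members of $\mathcal P$. Our estimators are translation equivariant, so we take the centre to be $0$.

Huber (1964) showed that Fisher information is minimized over $\mathcal P$ by
$$g_0(x)=p\phi(x)\exp\{(|x|-k)_+^2/2\},\qquad p\{2\Phi(k)-1+2\phi(k)/k\}=1 .$$
The minimum is $I_0=p\{2\Phi(k)-1\}$, and his M-estimator has asymptotic variance at most $1/I_0$ on $\mathcal P$. The same bound is attained by L- and R-estimators (Jaeckel 1971) and by a weighted Cramér–von Mises estimator (Wiens 1987); see Collins and Wiens (1989) for a survey. All of these lose efficiency at the normal. Adaptive estimators (Stone 1975; Beran 1978) attain the information bound at each fixed symmetric distribution with finite information. They do so by estimating the score function, and their convergence is not uniform (see Rieder 2014).

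Minimum disparity estimators (Beran 1977; Lindsay 1994) are efficient at the model for many choices of the disparity, so efficiency does not select one. Park and Basu (2004) listed seven families with bounded RAF and raised the problem of finding an optimal method. Later work gives asymptotic representations at a fixed distribution (Kuchibhotla and Basu 2017) and breakdown bounds for other divergences (Roy *et al.* 2023). Roy *et al.* (2026) minimize variance under a breakdown constraint within the generalized alpha-beta family. We know of no earlier result on Huber's minimax problem for disparities.

We show that this problem is solved by the RAF with
$$A'(\delta)\ \propto\ \frac{k}{k+\sqrt{2\log_+\{(1+\delta)/(1-\epsilon)\}}}. \tag{1}$$
The global minimizer of this disparity attains Huber's bound uniformly over $\mathcal P$, including contaminations that have atoms or vary with $n$. The bandwidth need only satisfy $h_n\to0$ and $nh_n\to\infty$. For $\epsilon=0.1$, both this estimator and Huber's have maximum variance $1.490$. At the normal, Huber's has variance $1.081$ and this one has variance $1$.

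Section 2 proves the variance bound and the uniqueness of (1). Section 3 treats consistency and uniform asymptotic normality, and Section 4 treats breakdown. Section 5 gives the sharp lower bound for bounded RAFs.

## 2. Minimum disparity estimation

Let $K$ be a bounded even density with compact support, let $K_h(x)=K(x/h)/h$, and let $h_n$ be nonrandom. The kernel estimate is $g_n(x)=n^{-1}\sum_iK_{h_n}(x-X_i)$.

A convex function $C$ with $C(0)=C'(0)=0$ defines the disparity $\rho_C(g,f)=\int C(g/f-1)f$ and the RAF $A(\delta)=(1+\delta)C'(\delta)-C(\delta)$. We describe it through
$$w(r)=A'(r-1)=rC''(r-1),\qquad a(r)=\int_0^r w .$$
Call the disparity *regular* if $w$ is bounded, continuous and nonnegative on $[0,\infty)$, with $w(1)>0$. Rescaling $w$ does not change the estimator. The disparity (1) is regular, with
$$w_*(r)=k\big/\big\{k+\sqrt{2\log_+(r/p)}\big\}.$$

Let $\mathcal C$ be the class in Section 5 of Park and Basu (2004). There $C$ is strictly convex and thrice differentiable, $C''(0)=1$, and $C'$, $A$, $A'$, $(1+\delta)A'$ and $(1+\delta)A''$ are bounded. Its members are regular.

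For $y\ge0$ put $\psi_y(z)=z\,w(y/\phi(z))$ and $R_y(z)=\int_0^z\psi_y$. For $y>0$, the $z$-derivative of $C'(y/\phi(z)-1)$ is $\psi_y(z)$. Hence
$$L_g(\theta):=\int\!\!\int_0^{g(x)}\{R_y(x-\theta)-R_y(x)\}\,dy\,dx=\rho_C(g,f_\theta)-\rho_C(g,f_0) \tag{2}$$
whenever the disparities are finite, as they are for $g=g_n$. The minimum disparity functional minimizes $L_g$, and the estimator $\hat\theta_n$ is any measurable global minimizer of $L_{g_n}$.

With $r=y/\phi(x)$, define
$$j(x,y)=\frac{\partial}{\partial x}\{x\phi(x)a(y/\phi(x))\}=\phi(x)\{(1-x^2)a(r)+x^2rw(r)\},$$
$$J(g)=\int j(x,g(x))\,dx,\qquad N(g)=\int\psi_{g(x)}(x)^2g(x)\,dx .$$
For bounded $g$ with compact support, differentiation gives
$$\Psi_g(\theta):=-L_g'(\theta)=\int\!\!\int_0^{g(x)}\psi_y(x-\theta)\,dy\,dx,\qquad L_g''(\theta)=J(g(\cdot+\theta)).$$
At $g\in\mathcal D$ the usual asymptotic variance formula (cf. Lindsay 1994) is
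$$V(g)=N(g)/J(g)^2,$$
taken to be $\infty$ if $J(g)=0$. Every regular disparity has $V(\phi)=1$.

If $g$ is continuous and piecewise smooth with exponentially small tails, integrating the total derivative of $x\phi\,a(g/\phi)$ gives
$$J(g)=-\int\psi_{g(x)}(x)\,g'(x)\,dx. \tag{3}$$

Let $y_0=p\phi(0)$. Define $b=b(y)\ge0$ by $p\phi(b)=y$ for $0<y\le y_0$, and put $b=0$ for $y>y_0$. All powers of $b(y)$ are integrable. For $w=w_*$,
$$\psi_y(z)=\frac{kz}{k+t},\qquad t=\sqrt{\{z^2+2\log(y/y_0)\}_+},$$
and $t^2=(z^2-b^2)_+$ when $y\le y_0$.

**LEMMA 2.1.** *Let $w=w_*$.*

(i) *$|\psi_y(z)|\le\min\{|z|,\max(k,b)\}$, and $|\psi_y(z)|\le\sqrt2\,k$ if $y\ge y_0e^{-z^2/4}$.*

(ii) *$\int(|\psi_y(z)|-k)_+\,dz\le b^3/k$.*

(iii) *For every integrable $g\ge0$, the integral defining $L_g$ converges absolutely and $L_g$ is Lipschitz. Both $|J(g)|$ and $\int\psi_{g(x)}(x)^4g(x)\,dx$ are bounded over all densities.*

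(iv) *For each $\eta>0$ there are $m$ and $B$ such that, for all densities $g,\tilde g$ and all $|\theta|\le1$,*
$$|J(g(\cdot+\theta))-J(\tilde g)|\le\eta+B|\theta|+B\int_{-m}^m|g-\tilde g|.$$

(v) *For each $\eta>0$ there are $B$ and a function $\tau\ge0$ with $\int x^2\tau(x)\,dx\le\eta$ such that*
$$\{\psi_y(x)-\psi_{y'}(x)\}^2\le\eta+B|\sqrt y-\sqrt{y'}|+x^2\,\mathbf 1\{\min(y,y')\le\tau(x)\}.$$

PROOF. (i) We always have $|z|\le b+t$. If $y\ge y_0e^{-z^2/4}$, then $t\ge|z|/\sqrt2$.

(ii) The inequality $|\psi_y(z)|>k$ means $|z|>k+t$, which forces $k<|z|<(b^2+k^2)/(2k)$. This set has measure at most $b^2/k$, and the excess on it is at most $b$.

(iii) and (iv). By (ii), for every $\theta$,
$$\int\!\!\int_0^{g(x)}|\psi_y(x-\theta)|\,dy\,dx\le k\int g+k^{-1}\int b^3\,dy,$$
which gives the claims about $L_g$. The fourth moment bound follows from (i).

With $t=\sqrt{2\log_+(r/p)}$ we have
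$$a(r)-rw(r)=pk\int_0^te^{u^2/2}(k+u)^{-2}\,du=O\{r(1+t)^{-3}\}.$$
Thus $|j(x,y)|\le B_0\,y\{(1+t)^{-1}+x^2(1+t)^{-3}\}$ for a constant $B_0$. Splitting at $y=y_0e^{-x^2/4}$ gives
$$|j(x,y)|\le B_1\{y/(1+|x|)+(1+x^2)e^{-x^2/4}\}.$$
So $J$ is bounded, and the contribution of $|x|>m$ is uniformly small for large $m$.

For bounded $x$, the function $j$ is continuous and $j(x,y)/y\to0$ uniformly as $y\to\infty$. Hence for any $\eta'>0$ there is $B'$ with
$$|j(x,y)-j(x',y')|\le\eta'(1+y+y')+B'(|x-x'|+|y-y'|)$$
for $|x|,|x'|\le m+1$. Integration gives (iv).

(v) Take $\lambda\in(0,1)$, $\tau_0\in(0,y_0)$ and $\tau(x)=\min(\tau_0,y_0e^{-\lambda x^2/2})$. Both values of $\psi$ lie between $0$ and $x$, which settles the case $\min(y,y')\le\tau(x)$.

Otherwise both values of $t$ are at least $\sqrt{1-\lambda}\,|x|$. Replacing $y$ by $\max(y,\tau_0)$ then changes $\psi_y(x)$ by at most $k\{(1-\lambda)^{-1/2}-1\}$, and likewise for $y'$. After these replacements, the squared difference is at most
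$$\frac{(t-t')^2}{1-\lambda}\le\frac{|t^2-t'^2|}{1-\lambda}\le\frac{4|\sqrt y-\sqrt{y'}|}{(1-\lambda)\sqrt{\tau_0}}.$$
Choose first $\lambda$ and then $\tau_0$ small. $\square$

The next lemma turns a score function into a disparity. We need two cases:

- (I) $\kappa=\beta=k$, $c=\infty$ and $s(v)=k$ for $v\ge\kappa$.
- (II) $0<\kappa<c<\infty$, $\beta>0$ and $s(v)=\beta\tanh\{\beta(c-v)/2\}$ on $[\kappa,c]$, with $s(\kappa)=\kappa$.

Case (II) is the redescending score of Collins (1976); see also Hampel *et al.* (1981). In both cases $s^2-2s'=\beta^2$ on $(\kappa,c)$. Extend $s$ to an odd function with $s(v)=v$ on $[0,\kappa]$ and $s=0$ beyond $c$.

The function $q(v)=p\exp\int_\kappa^v\{u-s(u)\}\,du$ is strictly increasing between $\kappa$ and $c$. Define $w$ by
$$w=1\text{ on }[0,p],\qquad w(q(v))=s(v)/v,\qquad w=0\text{ beyond }q(c). \tag{4}$$
Let $\gamma(x)=\phi(x)q(v_x)$, where $v_x$ is the point of $[\kappa,c]$ nearest to $|x|$. Then $\psi_{\gamma(x)}(x)=s(x)$ everywhere, and $-\gamma'/\gamma=s$ on $(-c,c)$. In case (I), $w=w_*$ and $\gamma=g_0$.

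**LEMMA 2.2.** *For the disparity (4) and every density $g$,*
$$2J(g)-N(g)\ge F(\kappa,\beta)-(2+\beta^2)\int(p\phi-g)_+,$$
*where $F(\kappa,\beta)=p\int_{-\kappa}^\kappa(2+\beta^2-x^2)\phi(x)\,dx-\beta^2$. Moreover, $F(k,k)=I_0$.*

PROOF. Write $2J(g)-N(g)+\beta^2=\int Q(x,g/\phi)\,\phi$, where
$$Q(x,r)=2(1-x^2)a(r)+x^2\{2rw(r)-rw(r)^2\}+\beta^2r .$$
This is continuous in $r$. Except at $r=p$ and $r=q(c)$,
$$\partial_rQ=2w+\beta^2+x^2\{2rw'(1-w)-w^2\}.$$
At $r=q(v)$ we have $1-w=(v-s)/v$ and $rw'=(s'/v-s/v^2)/(v-s)$. The expression in braces therefore equals $(2s'-s^2-2w)/v^2$, and
$$\partial_rQ(x,q(v))=(2w+\beta^2)(1-x^2/v^2). \tag{5}$$
Beyond $q(c)$ the derivative is $\beta^2>0$. So $Q(x,\cdot)$ has the unique minimizer $\gamma(x)/\phi(x)$ on $[p,\infty)$. For $r<p$ the derivative is $2+\beta^2-x^2\le2+\beta^2$. Consequently
$$\int Q(x,g/\phi)\phi\ge\int Q(x,\gamma/\phi)\phi-(2+\beta^2)\int(p\phi-g)_+ .$$
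By (3), $J(\gamma)=\int s'\gamma$, so
$$\int Q(x,\gamma/\phi)\phi=\int(2s'-s^2+\beta^2)\gamma\ge F(\kappa,\beta)+\beta^2 .$$
The value of $F(k,k)$ follows from the equation defining $k$. $\square$

We combine this with the standard inequality $J^2\ge N(2J-N)$. Whenever $2J-N>0$, it gives
$$J>0\quad\text{and}\quad N/J^2\le1/(2J-N). \tag{6}$$

**THEOREM 2.3.** (i) *For $w=w_*$, $V(g)\le1/I_0$ for all $g\in\mathcal D$, with equality only at $g_0$.*

(ii) *If a regular disparity has $V(g_0)\le1/I_0$, then $w$ is a constant multiple of $w_*$ on $[p,\infty)$. In particular, $A(\infty)=C'(\infty)=\infty$.*

PROOF. Part (i) follows from Lemma 2.2, (6) and the uniqueness of the minimizer of $Q$. Equality holds at $g_0$ because $J(g_0)=N(g_0)=I_0$.

For (ii), (3) and the Cauchy–Schwarz inequality give $J(g_0)^2\le N(g_0)I_0$. Equality requires $x\,w(pe^{(|x|-k)_+^2/2})$ to be proportional to $\max\{-k,\min(x,k)\}$, which determines $w$ on $[p,\infty)$. Finally, $\int_1^\infty w_*(r)\,dr/r=\infty$. $\square$

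REMARK. Park and Basu (2004) assume $C'(\infty)<\infty$ in both their consistency and their breakdown theorems. By (ii), this assumption excludes the minimax solution. Also, Huber's estimator has variance exactly $1/I_0$ whenever $H$ puts no mass on $[-k,k]$. By (i), the disparity (1) has smaller variance at every such density other than $g_0$.

## 3. Consistency and asymptotic normality

Throughout this section $w=w_*$. The functions $R_y$ need not be convex, so we must first show that contamination cannot move the global minimum. Write $\Delta_\theta R(x)=R(x+\theta)+R(x-\theta)-2R(x)$.

**THEOREM 3.1.** *There is a positive nondecreasing function $\ell$ on $(0,\infty)$ such that, for every integrable $g\ge p\phi$ and every $\theta>0$,*
$$L_g(\theta)+L_g(-\theta)\ge\ell(\theta).$$
*In particular, $0$ is the unique minimizer of $L_g$ for every $g\in\mathcal D$.*

PROOF. The left side equals $\int_0^\infty\int_{\{g>y\}}\Delta_\theta R_y(x)\,dx\,dy$. For $y\ge y_0$, $\psi_y$ is increasing and the inner integral is nonnegative. Fix $y<y_0$, so that $\{g>y\}\supset(-b,b)$.

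On $[0,b]$ we have $\psi_y(z)=z$. The function then decreases until the point $z_*$ at which $t=b^2/k$, where its value is $\mu=kb/\sqrt{k^2+b^2}$. It increases after $z_*$. Let $S$ be the even function with $S(0)=0$, $S'=\psi_y$ on $[0,z_*]$ and $S'=\mu$ beyond $z_*$. Then $R_y-S$ is convex and $S$ is concave on $[b,\infty)$.

For $b<z\le z_*$ we have $kt/(k+t)\le kb^2/(k^2+b^2)\le\mu$. Since $dt/dz=z/t\ge1$, it follows that
$$S'(z)\le\mu z/t\quad(z>b),\qquad S(z)-S(b)\le\mu\sqrt{(z^2-b^2)_+}\quad(z\in\mathbb R). \tag{7}$$

We claim that $D(u):=\Delta_uS(b)\le2\mu u$ for all $u>0$.

- For $u\ge2b$, (7) gives $D(u)\le\mu\{(b+u)+(u-b)\}=2\mu u$.
- For $2b/3\le u\le2b$, it gives $D(u)\le\mu\sqrt{2bu+u^2}\le2\mu u$.
- For $u\le2b/3$, it suffices to bound $D'(u)=S'(b+u)-(b-u)$ by $2\mu$. If $u\le2\mu$, this follows from $S'\le b$. If $u>2\mu$, then at $z=b+u$ we have $z/t\le\sqrt{1+b/u}\le1+b/(2u)$. Hence $S'(b+u)\le\mu+b/4$, while $b-u\ge b/3$.

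Next, concavity gives $\Delta_\theta S(x)\le0$ for $x\ge b+\theta$. For $x=b+v$ with $0\le v\le\theta$, put $u=\theta-v$. By concavity again,
$$\Delta_\theta S(x)-D(u)=\{S(b+u+2v)-S(b+u)\}-2\{S(b+v)-S(b)\}\le0 .$$
Finally, $\Delta_\theta S=S''*(\theta-|\cdot|)_+$ is even and has integral $2\mu\theta^2$. Therefore
$$\int_{\{g>y\}}\Delta_\theta R_y\ \ge\ 2\mu\theta^2-2\int_b^\infty(\Delta_\theta S)_+\ \ge\ 2\int_0^\theta\{2\mu u-D(u)_+\}\,du .$$
The last integrand is nonnegative. It is positive for small $u$, because $D(u)=o(u)$. Integrating the right side over $0<y<y_0$ defines $\ell(\theta)$. If $g$ is even, so is $L_g$, and the last assertion follows. $\square$

Now let $X_1,\dots,X_n$ be independent with law $G_n\in\mathcal P$, which may change with $n$. Assume $h_n\to0$ and $nh_n\to\infty$. Put
$$\bar g_n=Eg_n,\qquad\bar\psi_n(x)=\psi_{\bar g_n(x)}(x),\qquad\xi_n=K_{h_n}*\bar\psi_n,\qquad\alpha_n=\|K\|_\infty/(nh_n).$$
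Since $\operatorname{Var}g_n(x)\le\alpha_n\bar g_n(x)$ and $\bar g_n\ge pK_{h_n}*\phi$, for every $m$ we have
$$E\int_{-m}^m|g_n-\bar g_n|\le\sqrt{2m\alpha_n}\to0,\qquad\int(p\phi-\bar g_n)_+\to0. \tag{8}$$

**LEMMA 3.2.** *We have $\sup_\theta\operatorname{Var}\Psi_{g_n}(\theta)=O(1/n)$. Moreover, $Z_n=\Psi_{g_n}(0)-n^{-1}\sum_i\xi_n(X_i)$ satisfies $nEZ_n^2\to0$.*

PROOF. We use the Efron–Stein inequality in the following form (Boucheron *et al.* 2013, Theorem 3.1). If $Z$ is a square integrable function of independent variables and $Z^{(i)}$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2$.

Let $e_i=K_{h_n}(\cdot-X_i)/n$ and $U_i=\{(x,y):g_n(x)-e_i(x)<y<g_n(x)\}$. Each $U_i$ has area $1/n$. For every $x$ and every $\tau\ge0$,
$$\sum_i\big|\{y\le\tau:(x,y)\in U_i\}\big|\le2\tau. \tag{9}$$
Indeed, if $g_n(x)\le2\tau$, the full sections have total length $g_n(x)$. Otherwise a nonzero term requires $e_i(x)>g_n(x)/2$, so there is at most one.

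Form $Z^{(i)}$ by replacing $g_n$ with $g_n-e_i$. By the Cauchy–Schwarz inequality, Lemma 2.1(i) and (9),
$$n\operatorname{Var}\Psi_{g_n}(\theta)\le E\sum_i\iint_{U_i}\psi_y(x-\theta)^2\le2k^2+2y_0\int z^2e^{-z^2/4}\,dz .$$

Next, $Z_n=\Psi_{g_n}(0)-\int\bar\psi_ng_n$ changes sign when the sample is reflected, so $EZ_n=0$. As above,
$$nEZ_n^2\le E\sum_i\iint_{U_i}\{\psi_y(x)-\bar\psi_n(x)\}^2 .$$
Apply Lemma 2.1(v) with $y'=\bar g_n(x)$. The constant term contributes $\eta$. The set $\{y\le\tau(x)\}$ contributes at most $2\eta$ by (9). The set $\{\bar g_n\le\tau\}$ contributes at most $\int x^2\bar g_n\mathbf 1\{\bar g_n\le\tau\}\le\eta$.

For the remaining term, on $U_i$ we have
$$|\sqrt y-\sqrt{\bar g_n}|\le\sqrt{\alpha_n}+|\sqrt{g_n-e_i}-\sqrt{\bar g_n}|.$$
The right side is independent of $X_i$. Since $\bar g_n\le n\alpha_n$,
$$E(\sqrt{g_n-e_i}-\sqrt{\bar g_n})^2\le E(g_n-e_i-\bar g_n)^2/\bar g_n\le\alpha_n+\bar g_n/n^2\le2\alpha_n .$$
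Hence $nEZ_n^2\le4\eta+3B\sqrt{\alpha_n}$, and $\eta$ is arbitrary. $\square$

**THEOREM 3.3.** *Let $0<\epsilon<1/2$, $w=w_*$, $h_n\to0$ and $nh_n\to\infty$. For any sequence $G_n\in\mathcal P$, put $\sigma_n^2=E\xi_n(X_1)^2/J(\bar g_n)^2$.*

(i) *$\limsup\sigma_n^2\le1/I_0$, and $\sqrt n\,\hat\theta_n\to N(0,\sigma^2)$ in law along every subsequence on which $\sigma_n\to\sigma$.*

(ii) *If $G_n$ is a fixed distribution with density $g\in\mathcal D$, then $\sigma_n^2\to V(g)$. In particular, the limiting variance at the normal is $1$.*

(iii) *For every $u>0$,*
$$\lim_{n\to\infty}\ \sup_{G\in\mathcal P}P_G(\sqrt n\,|\hat\theta_n|>u)=2\Phi(-u\sqrt{I_0}).$$

PROOF. We first prove consistency. By (8), $\int(p\phi-g_n)_+=o_P(1)$, so $\int\min(g_n,\phi)\ge p-o_P(1)$. Since $p>1/2$, Theorem 4.1 gives a constant $B$ with $P(|\hat\theta_n|\le B)\to1$. The proof of that theorem uses nothing from this section.

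Fix $\zeta>0$ and apply Theorem 3.1 to $\max(g_n,p\phi)$. By Lemma 2.1(i), for $\zeta\le|\theta|\le B$,
$$L_{g_n}(\theta)+L_{g_n}(-\theta)\ge\ell(\zeta)-2B\iint_{g_n(x)<y<p\phi(x)}\{k+b(y)\}\,dy\,dx .$$
The last integral is $o_P(1)$, because its domain has area $o_P(1)$ and $k+b(y)$ is integrable over the region under $p\phi$.

By symmetry, $E\Psi_{g_n}$ is an odd function. So Lemma 3.2 gives
$$\sup_{|\theta|\le B}|L_{g_n}(\theta)-L_{g_n}(-\theta)|\le\int_{-B}^B|\Psi_{g_n}-E\Psi_{g_n}|=O_P(n^{-1/2}).$$
With probability tending to one, therefore, $L_{g_n}(\theta)>0=L_{g_n}(0)$ for all $\zeta\le|\theta|\le B$. Thus $\hat\theta_n=o_P(1)$.

Lemma 2.2 and (8) give $2J(\bar g_n)-N(\bar g_n)\ge I_0-o(1)$. In particular, $\liminf J(\bar g_n)\ge I_0/2$. By the mean value theorem, $\Psi_{g_n}(0)=\hat\theta_nJ(g_n(\cdot+\theta_n^\dagger))$ for some $|\theta_n^\dagger|\le|\hat\theta_n|$. Lemma 2.1(iv) and (8) show that the last factor is $J(\bar g_n)+o_P(1)$.

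Jensen's inequality gives $E\xi_n(X_1)^2\le N(\bar g_n)$ and $E\xi_n(X_1)^4\le\int\bar\psi_n^4\bar g_n=O(1)$. Also, $\xi_n$ is odd. Lemma 3.2 now yields
$$\sqrt n\,\hat\theta_n=\frac1{J(\bar g_n)\sqrt n}\sum_{i=1}^n\xi_n(X_i)+o_P(1).$$
Part (i) follows from (6) and Lyapunov's theorem.

For (ii), $\bar g_n\to g$ in $L_1$, so $J(\bar g_n)\to J(g)$. Since $|\bar\psi_n(x)|\le|x|$, both $\bar\psi_n$ and $\xi_n$ converge to $\psi_{g(x)}(x)$ locally in $L_1$. The fourth moment bound then gives $E\xi_n(X_1)^2\to N(g)$.

For (iii), apply (i) to a sequence $G_n$ that nearly attains the supremum, and apply (ii) to $g_0$. $\square$

REMARK. No translation equivariant estimator has a smaller limit in (iii). This follows from the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) for the location family of $g_0$.

## 4. Breakdown point analysis

Theorem 4.1 of Park and Basu (2004) assumes that $C'(\infty)<\infty$, that the true density is in the model, and that the contamination becomes singular. For the disparity (1), none of these assumptions is needed.

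**THEOREM 4.1.** *Let $w=w_*$, let $g$ be any density, and let $\eta<1/2$. There is $B<\infty$ such that, for every density $\tilde g$ with $\int\min(g,\tilde g)\ge1-\eta$, the function $L_{\tilde g}$ attains its minimum and all its minimizers lie in $[-B,B]$.*

PROOF. The region $U=\{(x,y):0<y<\tilde g(x)\}$ has area one. We can choose $m$ and $\nu>1/2$, depending only on $g$ and $\eta$, so that $U$ meets the box $[-m,m]\times[1/m,m]$ in area at least $\nu$.

As $z\to\pm\infty$, $\psi_y(z)\to\pm k$ uniformly for $y\in[1/m,m]$. So on the box, $R_y(x-\theta)-R_y(x)=\{k+o(1)\}|\theta|$ uniformly as $|\theta|\to\infty$. Everywhere,
$$R_y(x-\theta)-R_y(x)\ge-k|\theta|-\Big|\int_{x-\theta}^x(|\psi_y|-k)_+\Big| .$$
The section of $U$ at height $y$ has measure at most $1/y$. By Lemma 2.1(ii), the integral of the last term over $U$ is at most
$$k^{-1}\int_0^{y_0}b(y)^3\min(|\theta|,1/y)\,dy,$$
which is $o(|\theta|)$ by dominated convergence. Hence $L_{\tilde g}(\theta)\ge\{(2\nu-1)k-o(1)\}|\theta|$ uniformly in $\tilde g$. Since $L_{\tilde g}$ is continuous and vanishes at $0$, the result follows. $\square$

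REMARK. The breakdown point is thus $1/2$ at every density, which is the largest value that equivariance allows. Taking $g=g_n$ gives a finite sample statement. For any sample and any fixed bandwidth, $\hat\theta_n$ stays bounded when fewer than half of the observations are replaced.

## 5. Disparities with a bounded RAF

Theorem 2.3 shows that no member of $\mathcal C$ is minimax. We now determine how close this class can come. Measure the height of an RAF by the scale-free ratio
$$\mathrm{ht}(A)=\frac{A(\infty)}{|A(-\epsilon)|}=\frac{\int_1^\infty w}{\int_p^1w},$$
and put
$$v(M)=\inf\Big\{\sup_{g\in\mathcal D}V(g):\ C\in\mathcal C,\ \mathrm{ht}(A)\le M\Big\}.$$

**THEOREM 5.1.** *For fixed $\epsilon$, as $M\to\infty$,*
$$v(M)=\frac1{I_0}+\{1+o(1)\}\,\frac{8kp\phi(k)}{I_0^2}\,\exp\big(-k\sqrt{2\log M}\big).$$
*The lower bound holds for all regular disparities of height at most $M$, at a single bounded density $g_M\in\mathcal D$ with exponential tails.*

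PROOF. Put $T=\sqrt{2\log M}$ and $\Lambda=8kp\phi(k)$. We use case (II) of Section 2, with $c\to\infty$ and $|\beta-k|\le e^{-2kc/3}$. Write $\omega=e^{-k(c-k)}$. The estimates below are uniform in $\beta$.

The equation $\kappa=\beta\tanh\{\beta(c-\kappa)/2\}$ has a unique solution, which is continuous in $\beta$ and satisfies $\beta-\kappa=\{2k+o(1)\}\omega$. At $(k,k)$ we have $\partial_\kappa F=4p\phi(k)=-\partial_\beta F$. Taylor expansion therefore gives
$$F(\kappa,\beta)=I_0-\{\Lambda+o(1)\}\omega. \tag{10}$$
On $[\kappa,c]$,
$$\gamma(x)=p\phi(\kappa)\,\frac{\cosh^2\{\beta(c-x)/2\}}{\cosh^2\{\beta(c-\kappa)/2\}}.$$
It follows that
$$\gamma(c)=O(\omega),\qquad\int_{-c}^c\gamma=P(\beta)+O(c\omega),\tag{11}$$
where $P(\beta)=p\{2\Phi(\beta)-1+2\phi(\beta)/\beta\}$. Let $x_1$ solve $q(x_1)=1$. It stays bounded, because $q(v)\ge pe^{(v-\beta)^2/2}$ for $\beta\le v\le c$.

*Lower bound.* Take $c=k+T+3T^{-1}\log T$. Then $\omega\sim e^{-kT}$ and $M\phi(c)\le\phi(k)\omega T^{-3}$. Let $g_M=\gamma$ on $[-c,c]$, and let $g_M(x)=\gamma(c)e^{-c(|x|-c)/2}$ for $|x|>c$. The ratio $r=g_M/\phi$ is nondecreasing on $[0,\infty)$, so $g_M\ge p\phi$.

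The two tails have mass $O(\omega/c)$. Since $P(k)=1$, $P'(k)<0$ and $c\omega=o(e^{-2kc/3})$, the intermediate value theorem and (11) provide a $\beta$ in our range with $\int g_M=1$. Thus $g_M\in\mathcal D$. Integration by parts gives $\int_{-c}^cs^2g_M=\int_{-c}^cs'g_M$, and so
$$I_c:=\int_{-c}^cs^2g_M=\int_{-c}^c(2s'-s^2)g_M=F(\kappa,\beta)+O(\omega/c). \tag{12}$$

Now take any regular $w$ of height at most $M$. Write $\psi(x)=xw(r(x))$ and $N=N(g_M)>0$. By (3),
$$0\le J(g_M)=\int_{-c}^c\psi sg_M+c\int_c^\infty\psi g_M .$$
The first term is at most $\sqrt{NI_c}$. For $x>c$ we have $r'=(x-c/2)r\ge xr/2$, so $\psi g_M\le2\phi(c)w(r)r'$. The second term is therefore at most
$$2c\phi(c)\int_1^\infty w\le2c\phi(c)M\int_p^1w .$$
On $(\kappa,x_1)$ we have $r'\le xr$, and hence
$$\int_p^1w\le\int_\kappa^{x_1}\psi g_M/\phi\le\sqrt N/\phi(x_1).$$
Combining these bounds gives $V(g_M)^{-1/2}\le\sqrt{I_c}+O(\omega T^{-2})$, uniformly in $w$. The lower bound follows from (10) and (12).

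*Upper bound.* Take $\beta=k$ and $c=k+T-T^{-1}\log T$, and define $w$ by (4). Lemma 2.2, (6) and (10) give
$$\sup_{\mathcal D}V\le1\big/\big[I_0-\{\Lambda+o(1)\}e^{-kT}\big].$$
This $w$ is nonincreasing and at most one. So $\int_p^1w\ge\epsilon s(x_1)/x_1$, which is bounded away from zero, while
$$\int_1^\infty w\le q(c)=\gamma(c)/\phi(c)=O\big(e^{(c-k)^2/2}\big)=O(M/T).$$
The height is therefore $o(M)$.

It remains to pass to $\mathcal C$. Let $\tilde w(r)=w_1(r)+\eta re^{-r}$, where $w_1\ge0$ is smooth, has compact support in $(0,q(c)+1)$, and is within $\eta$ of $w$ on $[p,\infty)$. After division by $\tilde w(1)$, this defines a member of $\mathcal C$.

As $\eta\to0$, the functions $\int_p^r\tilde w$, $r\tilde w$ and $r\tilde w^2$ converge uniformly on $[p,\infty)$ to their counterparts for $w$. Adding a constant to $a$ does not change $J$, since $\int(1-x^2)\phi=0$. Hence $J$ and $N$ converge uniformly on $\mathcal D$, and the heights converge. Taking $\eta$ small enough for each $M$ completes the proof. $\square$

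The lower bounds at $g_0$ and $g_M$ also apply to the estimators themselves, whichever root is chosen.

**PROPOSITION 5.2.** *Consider a regular disparity, and sample from a bounded $g\in\mathcal D$ with finite second moment and $N(g)>0$. If $h_n\to0$, $nh_n\to\infty$ and $\Psi_{g_n}(\tilde\theta_n)=0$, then for all $u>0$,*
$$\liminf_nP(\sqrt n\,|\tilde\theta_n|>u)\ge2\Phi\big(-u/\sqrt{V(g)}\big).$$

PROOF. For $|x|\le m$ and $y'\le\sup g$, continuity and boundedness of $w$ give the inequality of Lemma 2.1(v) without its last term. For $|x|>m$, the squared difference is at most $\|w\|_\infty^2x^2$, and $\int_{|x|>m}x^2\bar g_n$ is uniformly small for large $m$. The proof of Lemma 3.2 thus gives $nEZ_n^2\to0$. By dominated convergence, $\xi_n\to\psi_{g(x)}(x)$ in $L_2(g)$. So $\sqrt n\,\Psi_{g_n}(0)$ is asymptotically normal with mean $0$ and variance $N(g)$.

The function $j$ is continuous with $|j(x,y)|\le2\|w\|_\infty(1+x^2)y$, and $\int(1+x^2)|g_n-g|=o_P(1)$. Generalized dominated convergence, applied along subsequences, gives
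$$\sup_{|\theta|\le u/\sqrt n}|J(g_n(\cdot+\theta))-J(g)|=o_P(1).$$
Hence $\sqrt n\,|\tilde\theta_n|\le u$ implies $\sqrt n\,|\Psi_{g_n}(0)|\le u|J(g)|+o_P(1)$, and the claim follows. $\square$

The upper bound in Theorem 5.1 concerns the variance formula. We have proved uniform asymptotic normality of the global minimizer only for (1). As in Huber's original problem, the scale and the proportion $\epsilon$ are given, and the variance results require symmetric contamination. The dependence on $\epsilon$ cannot be removed. The function $w_*$ has a cusp at $r=1-\epsilon$, so by Theorem 2.3(ii) no regular disparity is minimax for two different proportions.

## References

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, **5**, 445–463.

Beran, R. (1978). An efficient and robust adaptive estimator of location. *Annals of Statistics*, **6**, 292–313.

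Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Collins, J. R. (1976). Robust estimation of a location parameter in the presence of asymmetry. *Annals of Statistics*, **4**, 68–85.

Collins, J. R. and Wiens, D. P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Annals of Statistics*, **17**, 327–337.

Hampel, F. R., Rousseeuw, P. J., and Ronchetti, E. (1981). The change-of-variance curve and optimal redescending M-estimators. *Journal of the American Statistical Association*, **76**, 643–648.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35**, 73–101.

Jaeckel, L. A. (1971). Robust estimates of location: symmetry and asymmetric contamination. *Annals of Mathematical Statistics*, **42**, 1020–1034.

Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation. *Test*, **26**, 481–502.

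Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Annals of Statistics*, **22**, 1081–1114.

Park, C. and Basu, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. *Bulletin of Informatics and Cybernetics*, **36**, 19–33.

Rieder, H. (2014). Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.

Roy, S., Basu, S., Ghosh, A., and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, **3**, 267–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

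Wiens, D. P. (1987). Robust weighted Cramér–von Mises estimators of location, with minimax variance in ε-contamination neighbourhoods. *Canadian Journal of Statistics*, **15**, 269–278.
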